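# Fast Modification Strategies for the Probabilistic Steiner Tree Problem on Non-Metric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probabilistic Steiner Tree problem without the triangle inequality. The terminals of an $n$-vertex graph are always present and induce a connected subgraph. Every other vertex is present independently, with an arbitrary probability of its own. For every fixed $k\ge 2$, we show that a randomized polynomial-time a priori computation supports a modification strategy running in time $\tilde O(n^{1+1/k})$, however dense the graph is. With high probability, its tree is within a factor $4k-2$ of the second-stage optimum for arbitrary positive weights. If all weights are at least 1 and the edges incident to non-terminals have bounded weight, the factor is $2+\varepsilon$ for any fixed $\varepsilon>0$, independently of $k$. For polynomially bounded weights, both factors also hold, up to $o(1)$, for expected weights. The main tool finds exact shortest paths with a bounded number of edges in the second-stage graph in time $\tilde O(n)$. We also show that the factor $2+\varepsilon$ cannot be obtained by fixing a subgraph with $o(n^2)$ edges in advance.

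**Keywords:** *Steiner Tree, A Priori Optimization, Random Subgraph, Shortest Path, Spanner, Approximation*

## 1 Introduction

The Steiner Tree problem asks for a lightest tree connecting a set $T$ of terminals in a weighted graph $G$. Paschos, Telelis and Zissimopoulos [20] studied a two-stage version. In the first stage, $G$ is known and any *a priori* computation may be performed. In the second, the non-terminal vertices fail independently and an induced subgraph $G'$ remains. A *modification strategy* must then produce a Steiner tree of $G'$, faster than a computation from scratch would. For metric graphs, they gave a strategy that at most doubles the weight of a first-stage tree. They left general edge costs as an open direction.

In a metric graph, a failed vertex is bypassed by joining its neighbours directly. Without the triangle inequality, a strategy has to discover paths through the surviving vertices. This is the situation in a wireless network, where stations out of range cannot be linked. The second-stage input consists of only $n$ bits, but $G'$ may have $\Theta(n^2)$ edges. The question is whether a priori computation can bring the response time close to $n$ while keeping a good approximation ratio.

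We give a strategy with running time $\tilde O(n^{1+1/k})$, for any fixed $k\geq 2$ and *arbitrary* presence probabilities. Its a priori stage is randomized, takes polynomial time, and needs only samples of the second-stage vertex set. The following guarantees hold with high probability.

- **Arbitrary weights.** The returned tree is within a factor $4k-2$ of the optimum of $G'$.
- **Bounded weights.** Suppose that all weights are at least 1 and that edges incident to non-terminals have weight at most a constant. Missing edges, and heavy edges between terminals, are allowed. Then the factor is $2+\varepsilon$, whatever the value of $k$. This is essentially the factor that [20] obtains on metric graphs from an optimum first-stage tree.

For polynomially bounded weights, these guarantees carry over to the ratio of expectations used in [20]. We do not obtain a factor independent of $k$ for arbitrary weights. The exponent of the a priori running time is also large, namely $(k/\varepsilon)^{O(k)}$.

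Our a priori decisions are tries of short paths, rather than a set of edges. The strategy searches each trie depth-first and turns back at absent vertices. We prove that such a search finds exact bounded-hop shortest paths in $\tilde O(n)$ time (Section 3). From these searches we assemble a sparse subgraph of $G'$ (Section 4) and derive the approximation results (Section 5). We then apply them to shortest paths and Steiner forests (Section 6). Finally, we show that the tries cannot be replaced by a fixed sparse subgraph, and that, under a standard conjecture, the guarantee cannot hold in every scenario (Section 7).

**Related Work** A priori optimization is surveyed in [2], and Jaillet [15] studied a priori paths under node failures. The deterministic Steiner Tree problem has polynomial-time approximation ratios $\ln 4+\varepsilon$ [4] and, recently, $1.288$ [17]. Mehlhorn's algorithm [19] achieves ratio 2 in time nearly linear in the number of edges. All these algorithms read the entire graph.

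The closest work is that of Goemans and Vondrák [11] and Vondrák [23], for a uniform presence probability $p$. The former show that a fixed set of $O(n\log n/p)$ edges contains the minimum spanning tree of $G'$ with high probability. The latter, motivated in part by Steiner trees, constructs a fixed subgraph that preserves the distances of $G'$ within a factor $t$ and has $\tilde O(p^{-O(t)}n^{1+2/t})$ edges. In that approach the cost grows as $p$ decreases, and the ratio grows as the size approaches $n$. We remove the first dependence for all weights, and the second for bounded weights.

Fault-tolerant spanners and oracles [3, 8, 18] have bounds that grow with the number of failures, which here may be linear in $n$. Hajiaghayi and Mittal [12] cover the minimum spanning forests of all induced subgraphs by subexponentially many sparse graphs. Preprocessing for random subgraphs has also been studied in the distributed setting [5].

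Several of our ingredients are known:

- The thinning step in Lemma 3 is the boosting idea of [11].
- Lemma 4 is a moment computation of the kind used in polynomial concentration [16].
- The vertex hierarchy and the two stretch arguments of Section 4 adapt those of [10, 14, 21, 22]; see [9] for weighted graphs.
- Estimating a spanning tree by counting components goes back to [6].
- Building a search structure from samples of a product distribution is the approach of self-improving algorithms [1].

The new ingredient is the trie search, whose cost depends neither on the density of $G$ nor on the probabilities.

## 2 Definitions and Preliminaries

An instance consists of a graph $G(V,E)$ on $n$ vertices, positive edge weights $w$, a set $T\subseteq V$ of at least two terminals, and probabilities $\pi:V\to[0,1]$ with $\pi=1$ on $T$. We assume that $G[T]$ is connected, so that a Steiner tree always exists. This includes the complete graphs of [20].

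The *scenario* $V'$ contains each vertex $v$ independently with probability $\pi(v)$, and $G'=G[V']$. We write $opt(G')$ for the minimum weight of a Steiner tree of $G'$, and $E^*_\pi(G)$ for its expectation. For $Y\subseteq V$, let $\pi(Y)=\prod_{v\in Y}\pi(v)$.

An instance is *$W$-bounded* if all weights are at least 1 and every edge with a non-terminal endpoint has weight at most $W$.

For a walk or a tree $Q$, we denote its number of edges by $|Q|$ and its weight by $w(Q)$. Distances in a subgraph $H$ are denoted by $d_H$. The scenario is given as a bit vector, and weights are added and compared in unit time.

Probabilities refer to the scenario and the a priori random choices together. The notation $\tilde O$ hides a power of $\log n$ that depends only on the fixed parameters. We assume that $n$ is large in terms of these parameters, since smaller instances can be solved exactly.

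We use two known facts. Let $\mathrm{mst}(H)$ be the weight of a minimum spanning tree on $T$ under the distances $d_H$.

**Lemma 1 (Mehlhorn [19])** *If $T$ is connected in $H$, a Steiner tree in $H$ of weight at most $\mathrm{mst}(H)$ can be found in time $O(|E(H)|+n\log n)$.*

**Lemma 2** *In a connected weighted multigraph, let $\kappa(z)$ be the number of components formed by the edges of weight at most $z$. A minimum spanning tree has weight $\int_0^\infty(\kappa(z)-1)\,dz$.*

*Proof.* Kruskal's algorithm selects exactly $\kappa(z)-1$ edges of weight greater than $z$. □

## 3 A Depth-First-Search Strategy for Short Paths

Fix a constant $h$ and a set $U\subseteq V$ of sources. Order all walks of $G$ by weight, then by number of edges, and then lexicographically by vertex sequence. Appending the same edge to two walks preserves their order.

A *route* is a walk $P=(v_0,\dots,v_j)$ with $v_0\in U$ and $j\le h$. There are at most $n^{h+2}$ routes. Put $I(P)=\{v_0,\dots,v_{j-1}\}$. For $X\subseteq V$, we say that

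- $P$ is *open* in $X$ if $I(P)\subseteq X$;
- $P$ is *best* in $X$ if it is open, and no open route with the same last vertex and at most $|P|$ edges precedes it.

The last vertex is not required to lie in $X$. This lets us count the steps in which a search meets an absent vertex. Best routes have three properties.

**(B1)** For each $v$ and $j$, at most one route with $j$ edges ending at $v$ is best in $X$.

**(B2)** Every prefix of a best route is best. Indeed, replacing a prefix by an earlier open route with no more edges would give an earlier open route with no more edges.

**(B3)** If $P$ is best in $X$ and $I(P)\subseteq X_0\subseteq X$, then $P$ is best in $X_0$.

In the first stage, we draw $N$ independent scenarios and store every route that is best in at least one of them. By (B2), the stored routes form a trie. Its roots are the routes with no edge, and the parent of any other route is obtained by deleting its last edge.

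In the second stage, we search the trie depth-first from all roots. At a route whose last vertex is absent, the search turns back. Otherwise it *reports* the last edge of the route, if there is one, and visits all its children. The visited nodes are exactly the stored routes that are open in $V'$. Each visit takes constant time, and every reported edge belongs to $G'$.

**Example** Let $U=\{s\}$ and $h=3$. Join $s$ to each of $u_1,\dots,u_r$ through a private vertex $a_i$ with $\pi(a_i)=1/r$, and join every $u_i$ to all of $v_1,\dots,v_r$. Let the remaining probabilities and all weights be 1. Each of the $r^2$ edges $u_iv_j$ is needed in some scenarios, and a large sample puts all of them in the trie. The search, however, descends only below the present $a_i$, and visits $O(r)$ nodes in expectation.

The following theorem shows that a similar saving occurs on every graph.

**Theorem 1** *Let $h$ and $c$ be fixed positive integers and let $N=n^{h+c+3}$. The trie can be built in polynomial time. With probability at least $1-n^{-c}$, it contains every route that is best in $V'$, and the search takes $O(n\log^{2h}n)$ time.*

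On this event, for every $v\in V'$ and $j\le h$, the search reports a lightest path of $G'$ from $U$ to $v$ with at most $j$ edges, if one exists. We stop a search that exceeds the stated time, so the time bound holds in every scenario.

We prove two lemmas first. Put
$$L=\lceil(2h+2c+6)\ln n\rceil,\qquad q(P)=\Pr[P\text{ is best in }V'\cup I(P)].$$
Call $P$ *frequent* if $q(P)\ge e^{-L}$. Let $\mathcal F_{v,j}$ be the set of frequent routes with $j$ edges that end at $v$.

**Lemma 3** *For every $v$, $j$ and $Y\subseteq V$,*
$$\sum_{P\in\mathcal F_{v,j}:\;Y\subseteq I(P)}\pi\big(I(P)\setminus Y\big)\le eL^h .$$

*Proof.* Let $X_1,\dots,X_L$ be independent random sets, each containing every vertex $u$ independently with probability $\pi(u)/L$. Their union contains $u$ with probability at most $\pi(u)$, independently for different $u$.

Fix a route $P$ in the sum, and let $\mathcal D$ be the family of sets $X$ such that $P$ is best in $X\cup I(P)$. By (B3), this family is closed under taking subsets. Hence
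$$e^{-L}\le\Pr[V'\in\mathcal D]\le\Pr[X_1\cup\dots\cup X_L\in\mathcal D]\le\Pr[X_1\in\mathcal D]^L,$$
and so $\Pr[X_1\in\mathcal D]\ge 1/e$.

Since $Y\subseteq I(P)$, the route $P$ is best in $X_1\cup Y$ exactly when $I(P)\setminus Y\subseteq X_1$ and $X_1\in\mathcal D$. These two events are independent, because membership in $\mathcal D$ depends only on vertices outside $I(P)$. Therefore
$$\Pr[P\text{ is best in }X_1\cup Y]\ge \frac{\pi(I(P)\setminus Y)}{eL^h}.$$
By (B1), the events on the left are disjoint for different $P\in\mathcal F_{v,j}$. Summing proves the lemma. □

**Lemma 4** *Let $Z$ be the number of routes of $\mathcal F_{v,j}$ that are open in $V'$, and let $\Lambda=eL^h(hL+1)^h$. Then $\Pr[Z>e\Lambda]\le e^{-L}$.*

*Proof.* For routes $P_1,\dots,P_L$, write $Y_i=I(P_1)\cup\dots\cup I(P_{i-1})$. Then
$$\mathbb E[Z^L]=\sum_{P_1,\dots,P_L\in\mathcal F_{v,j}}\ \prod_{i=1}^L\pi\big(I(P_i)\setminus Y_i\big).$$
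Fix $P_1,\dots,P_{i-1}$. As $|Y_i|\le hL$, the intersection $I(P_i)\cap Y_i$ has at most $(hL+1)^h$ possible values. Applying Lemma 3 to each value shows that the sum of $\pi(I(P_i)\setminus Y_i)$ over $P_i$ is at most $\Lambda$.

Summing over $P_L,P_{L-1},\dots,P_1$ in turn gives $\mathbb E[Z^L]\le\Lambda^L$. Markov's inequality finishes the proof. □

We can now complete the proof of Theorem 1.

*Proof.* There are polynomially many samples and routes, so the construction takes polynomial time. Let $f(P)=\pi(I(P))\,q(P)$ be the probability that $P$ is best in a random scenario. We bound three bad events.

1. Some route is best in $V'$ but is not stored. This has probability at most $\sum_P f(P)(1-f(P))^N\le n^{h+2}/N=n^{-c-1}$.
2. Some stored route is not frequent. Since $f(P)\le q(P)$, this has probability at most $Nn^{h+2}e^{-L}\le n^{-c-1}$.
3. For some $v$ and $j$, more than $e\Lambda$ routes of $\mathcal F_{v,j}$ are open in $V'$. By Lemma 4, this has probability at most $(h+1)ne^{-L}\le n^{-c-1}$.

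If none of these occurs, all best routes are stored, and the search visits at most $(h+1)ne\Lambda=O(n\log^{2h}n)$ nodes. □

The proof places no restriction on the positive weights, and it applies equally to directed graphs.

## 4 The Modification Strategy

Fix integers $k\ge2$ and $c\ge1$, and a real $0<\varepsilon\le1$. Set
$$\eta=\frac\varepsilon5,\qquad m=\Big\lceil\frac{22k}{\eta}\Big\rceil,\qquad M=m^{k-1},\qquad h=2M,$$
$$c'=c+3,\qquad K=\lceil c'n^{1/k}\ln n\rceil .$$

**First stage.**

1. Let $A_0=V$. For $1\le i\le k-1$, form $A_i$ by keeping each vertex of $A_{i-1}$ independently with probability $n^{-1/k}$. Let $A_k=\emptyset$.
2. For each $A\in\{A_0,\dots,A_{k-1},T\}$, draw $\lceil ec'K\ln n\rceil$ independent subsets $U\subseteq A$, keeping each vertex independently with probability $1/K$.
3. For each such $U$, build the trie of Theorem 1 with parameters $h$ and $c'$.
4. Compute a minimum spanning tree of $G[T]$.

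**Second stage.** Search all the tries. Let $H$ be the graph on $V'$ formed by the reported edges and the spanning tree of $G[T]$. Return the Steiner tree $S'$ that Lemma 1 finds in $H$.

There are $\tilde O(n^{1/k})$ tries, so the second stage takes $\tilde O(n^{1+1/k})$ time, and $H$ has at most that many edges. In every scenario, $H$ is a subgraph of $G'$ that connects $T$. Thus $S'$ is always feasible.

**Lemma 5** *With probability at least $1-n^{-c}$, the following hold for every $j\le h$ and every walk $Q$ of $G'$ from a vertex $u$ to a vertex $a$ with $|Q|\le j$.*

*(a) If $a\in A_i$, then $H$ contains a walk from $u$, with at most $j$ edges and weight at most $w(Q)$, that ends at $a$ or in $A_{i+1}$.*

*(b) If $a\in T$, then either $d_H(u,a)\le w(Q)$, or there are $K$ terminals $t$ with $d_H(u,t)\le w(Q)$.*

*Proof.* Condition on $V'$. Fix $u\in V'$, an integer $j\le h$, and one of the sets $A$ of step 2. For $b\in A\cap V'$, let $P_b$ be the first walk of $G'$ from $b$ to $u$ with at most $j$ edges, if there is one. Order these vertices $b$ according to the walks $P_b$. Let $B(A,u,j)$ consist of the first $K$ of them, or of all of them if there are fewer.

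Let $b\in B(A,u,j)$. A random subset $U\subseteq A$ contains $b$ and none of its predecessors with probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. In that case $P_b$ is a best route for $U$. The probability that this happens for none of the sampled subsets is at most $n^{-c'}$.

Next, let $i\le k-2$ and condition also on $A_i$. If $B(A_i,u,j)$ has $K$ elements, it misses $A_{i+1}$ with probability $(1-n^{-1/k})^K\le n^{-c'}$. Moreover, $|A_{k-1}|$ is binomial with mean $n^{1/k}$, so by Chernoff's bound it exceeds $K$ with probability at most $n^{-c'}$.

Together with the failure events of the tries, we have listed $O(n^2)$ events, each of probability at most $n^{-c'}$. With probability at least $1-n^{-c}$, none occurs. Then $H$ contains $P_b$ for every $b$ in every set $B(A,u,j)$.

Now consider $Q$, and take $A=A_i$ or $A=T$ as appropriate. We have $w(P_a)\le w(Q)$. If $a\in B(A,u,j)$, the walk $P_a$ gives the conclusion. Otherwise, $B(A,u,j)$ has $K$ elements $b$, each with $w(P_b)\le w(Q)$. For $A=T$, this is (b). For $A=A_i$ with $i\le k-2$, one of these elements lies in $A_{i+1}$, which gives (a). For $A=A_{k-1}$, this case cannot arise, because $|A_{k-1}|\le K$. □

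For the rest of the section we assume that the conclusion of Lemma 5 holds.

**Lemma 6** *For every edge $uv$ of $G'$, we have $d_H(u,v)\le(2k-1)w(uv)$.*

*Proof.* Suppose not, and put $\omega=w(uv)$. We show by induction that, for each $i\le k$, one of $u,v$ is joined to $A_i$ by a walk of $H$ with at most $i$ edges and weight at most $i\omega$. For $i=k$ this contradicts $A_k=\emptyset$.

The case $i=0$ is trivial. Let $i<k$, and suppose that $u$ is joined in this way to $a\in A_i$. Prepending the edge $vu$ gives a walk of $G'$ from $v$ to $a$. By Lemma 5(a), $H$ contains a walk from $v$, with at most $i+1$ edges and weight at most $(i+1)\omega$, ending at $a$ or in $A_{i+1}$. The first alternative would give $d_H(u,v)\le(2i+1)\omega\le(2k-1)\omega$. Hence the second holds. □

**Lemma 7** *Let $Q$ be a walk of $G'$ from $u$ to $v$ whose edges have weight at most $\omega$. Then*
$$d_H(u,v)\le w(Q)+\eta M\omega\,\lceil |Q|/M\rceil .$$
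*In particular, $d_H(u,v)\le w(Q)+2\eta|Q|\omega$ if $|Q|\ge M$.*

*Proof.* By cutting $Q$ into pieces, it suffices to treat $|Q|\le M$. Define
$$s_0=b_0=0,\qquad s_{i+1}=3s_i+m^i,\qquad b_i=(m+1)b_{i-1}+4s_i .$$
Since $m\ge6$, induction gives $s_i\le2m^{i-1}$. Since $m\ge k$,
$$b_{k-1}=\sum_{i=1}^{k-1}4s_i(m+1)^{k-1-i}\le 8ek\,m^{k-2}\le\eta M. \tag{1}$$

Call a vertex of $V'$ *$i$-close* if it is joined to $A_i$ by a walk of $H$ with at most $s_i$ edges and weight at most $s_i\omega$. Every vertex of $V'$ is $0$-close, and none is $k$-close. In view of (1), the lemma is the case $i=k-1$ of the following claim.

*Claim.* Let $0\le i\le k-1$. Let $R=(x_0,\dots,x_l)$ be a walk of $G'$ with $l\le m^i$ edges, each of weight at most $\omega$. If none of $x_0,\dots,x_{l-1}$ is $(i+1)$-close, then $d_H(x_0,x_l)\le w(R)+b_i\omega$.

We use induction on $i$. If no vertex of $R$ is $i$-close, then $i\ge1$. Cut $R$ into at most $m$ pieces with at most $m^{i-1}$ edges each. By induction, the total excess is at most $mb_{i-1}\omega\le b_i\omega$.

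Otherwise, let $x_f$ and $x_g$ be the first and last $i$-close vertices of $R$. Consider the walks $(x_0,\dots,x_f)$ and $(x_l,x_{l-1},\dots,x_g)$. If $i=0$, they have no edges. If $i\geq 1$, only their last vertices are $i$-close, and together they can be cut into at most $m+1$ pieces with at most $m^{i-1}$ edges each. By induction, their total excess is at most $(m+1)b_{i-1}\omega$.

It remains to handle $R_0=(x_f,\dots,x_g)$ when $f<g$. Let $a,a'\in A_i$ be the ends of the walks showing that $x_f$ and $x_g$ are $i$-close. Joining these walks through $R_0$ gives a walk of $G'$ from $a$ to $a'$. It has at most $j=2s_i+m^i\le h$ edges, and weight at most $w(R_0)+2s_i\omega\le j\omega$.

Apply Lemma 5(a) to this walk. The resulting walk of $H$ cannot end in $A_{i+1}$: since $s_i+j=s_{i+1}$, this would make $x_f$ an $(i+1)$-close vertex. It therefore ends at $a'$, and
$$d_H(x_f,x_g)\le w(R_0)+4s_i\omega .$$
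Adding the excesses proves the claim. □

## 5 Approximation on General Graphs

For a Steiner tree $S$, let $\omega(S)$ be the largest weight of an edge of $S$ with a non-terminal endpoint. Put $\omega(S)=0$ if there is no such edge. Our main result is the following.

**Theorem 2** *Fix integers $k\ge2$ and $c\geq 1$, and a real $0<\varepsilon\le1$. For arbitrary positive weights and arbitrary presence probabilities, the first stage takes polynomial time, and the second returns a Steiner tree $S'$ of $G'$ in time $\tilde O(n^{1+1/k})$. With probability at least $1-n^{-c}$, every Steiner tree $S$ of $G'$ satisfies both*
$$w(S')\le(4k-2)\,w(S) \tag{2}$$
*and*
$$w(S')\le2\,w(S)+\varepsilon\,|S|\,\omega(S). \tag{3}$$

*Proof.* Feasibility and the running times were established in Section 4. Assume the conclusion of Lemma 5, and write $\omega=\omega(S)$. By Lemma 1, it suffices to bound $\mathrm{mst}(H)$.

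Take a closed walk that starts at a terminal and traverses every edge of $S$ twice. Cut it at every visit to a terminal. The resulting walks $Q$ have terminal ends and no terminal in their interior, and
$$\sum_Q w(Q)=2w(S),\qquad\sum_Q|Q|=2|S|.$$
Viewed as edges between their ends, they form a connected multigraph $F$ on $T$. Applying Lemma 6 along each walk gives (2).

For (3), call $Q$ *direct* if $|Q|=1$, *short* if $1<|Q|<M$, and *long* if $|Q|\ge M$. All edges of short and long walks have weight at most $\omega$. Define
$$\ell(Q)=\begin{cases}w(Q)+2\eta|Q|\omega&\text{if $Q$ is long},\\ w(Q)&\text{otherwise}.\end{cases}$$
For $z\ge0$, let $F_z$ consist of the edges $Q$ of $F$ with $\ell(Q)\le z$. Let $\Gamma_z$ be the graph on $T$ joining the pairs with $d_H\le z$. We write $\kappa(\cdot)$ for the number of components.

Consider an edge $Q$ of $F_z$ with ends $t$ and $t'$.

- If $Q$ is direct, the minimum spanning tree of $G[T]$ connects $t$ to $t'$ by edges of weight at most $w(Q)$. These edges lie in $H$, so $t$ and $t'$ are connected in $\Gamma_z$.
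- If $Q$ is long, Lemma 7 gives $d_H(t,t')\le\ell(Q)\le z$.
- If $Q$ is short and $z\ge2M\omega$, Lemma 7 gives $d_H(t,t')\le M\omega+\eta M\omega\le z$.
- If $Q$ is short and $z<2M\omega$, apply Lemma 5(b) in both directions. Either $d_H(t,t')\le z$, or each of $t,t'$ lies in a component of $\Gamma_z$ with at least $K$ vertices.

Hence $\kappa(\Gamma_z)\le\kappa(F_z)$ for $z\ge2M\omega$. For smaller $z$, merge into one class all components of $\Gamma_z$ with at least $K$ vertices. There are at most $|T|/K$ of them, and afterwards every edge of $F_z$ lies inside a class. Thus $\kappa(\Gamma_z)\le\kappa(F_z)+|T|/K$.

Applying Lemma 2 to both families of graphs yields
$$\mathrm{mst}(H)\le\sum_Q\ell(Q)+\frac{2M\omega|T|}{K}\le2w(S)+4\eta|S|\omega+\frac{2M\omega|T|}{K}.$$
We have $|T|\le2|S|$, and $K\ge4M/\eta$ for large $n$. The last term is therefore at most $\eta|S|\omega$. Since $5\eta=\varepsilon$, this proves (3). □

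**Corollary 1** *Fix $k\ge2$, $\varepsilon>0$ and $W\ge1$. There is a modification strategy with randomized polynomial-time a priori computation and running time $\tilde O(n^{1+1/k})$ that has the following guarantees, for arbitrary presence probabilities.*

*(i) With probability at least $1-1/n$, its tree has weight at most $(4k-2)\,opt(G')$. On $W$-bounded instances, the weight is also at most $(2+\varepsilon)\,opt(G')$.*

*(ii) If all weights lie in $[1,n^a]$ for a fixed $a$, the parameters can be chosen so that its expected weight is at most $(4k-2+1/n)\,E^*_\pi(G)$. On such instances that are $W$-bounded, the expected weight is also at most $(2+\varepsilon+1/n)\,E^*_\pi(G)$.*

*Proof.* Apply Theorem 2 with $\min\{1,\varepsilon/W\}$ in place of $\varepsilon$, and take $S$ optimum. On a $W$-bounded instance, $|S|\,\omega(S)\le W\,w(S)$. This gives (i).

For (ii), take $c\ge a+2$. In every scenario, $S'$ is no heavier than the minimum spanning tree of $G[T]$, so $w(S')\le n^{a+1}$. The failure event therefore contributes at most $1/n$ to the expectation. Since $E^*_\pi(G)\ge1$, the bounds follow. □

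## 6 An Application: Shortest Paths and Steiner Forests

Lemmas 6 and 7 concern all pairs of vertices and make no use of the terminals. The graph $H$ can thus serve requests that are chosen after the scenario is known.

**Theorem 3** *Fix $k,c,\varepsilon$ as in Theorem 2. After a randomized polynomial-time first stage, the following hold simultaneously with probability at least $1-n^{-c}$.*

*(i) For any source $s\in V'$, a tree of $G'$ rooted at $s$ can be computed in time $\tilde O(n^{1+1/k})$ with the following property. If $Q$ is a path of $G'$ from $s$ to $v$ with edge weights at most $\omega$, then the tree contains a path from $s$ to $v$ of weight at most $w(Q)+\varepsilon|Q|\omega$.*

*(ii) Let $F$ be a Steiner forest of $G'$ for any collection of pairs on $q$ vertices, with edge weights at most $\omega$. Then $H$ contains a Steiner forest for these pairs of weight at most*
$$\min\{(2k-1)\,w(F),\ \ w(F)+\varepsilon|F|\omega+Mq\omega\}.$$

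*Proof.* Use the construction of Section 4 with $c+1$ in place of $c$. In addition, build a trie for every singleton $U=\{s\}$. A union bound gives the stated probability.

For (i), search the trie of $s$, add the reported edges to $H$, and run Dijkstra's algorithm. Paths with at most $h$ edges are matched without loss by Theorem 1. Longer paths are covered by Lemma 7.

For (ii), the first bound follows from Lemma 6. For the second, prune $F$ until every leaf belongs to a pair. It then splits into fewer than $2q$ edge-disjoint paths, whose ends belong to pairs or are branch vertices. By Lemma 7, replacing such a path $Q$ by a shortest path of $H$ adds at most $\eta\omega(|Q|+M)$. Summing, and using $2\eta\le1$, gives the bound. □

If all weights lie in $[1,W]$, part (i) gives $(1+\varepsilon W)$-approximate single-source shortest paths in $G'$. For arbitrary weights, running the near-linear-time primal-dual implementation of [7] on $H$ gives a $(4k-2+o(1))$-approximate Steiner forest in time $\tilde O(n^{1+1/k})$.

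## 7 Limits of Simpler Strategies

The approach of [11, 23] fixes a sparse subgraph in the first stage and uses only its edges in the second. The example of Section 3 can be adapted to show that this does not suffice for Corollary 1.

**Proposition 1** *For every $\rho<3$ there are constants $W,\gamma>0$ and arbitrarily large $W$-bounded instances with the following property. If a fixed subgraph of $G$ contains, in expectation, a $\rho$-approximate Steiner tree, then it has at least $\gamma n^2$ edges between vertices that never fail.*

*Proof.* Let $T=\{s,t\}$. Take vertices $u_i,v_i$ with presence probability 1 and vertices $a_i,b_i$ with presence probability $\lambda/r$, for $1\le i\le r$. Thus $n=4r+2$. The edges are:

- $sa_i$, $a_iu_i$, $v_ib_i$ and $b_it$, of weight 1;
- $u_iv_j$ for all $i,j$, of weight $W$;
- $st$, of weight $3W$.

If some $a_i$ and some $b_j$ are present, there is a solution of weight $W+4$. Hence $E^*_\pi(G)\le W+4+6We^{-\lambda}$.

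An $s$–$t$ path of weight less than $3W$ uses exactly one edge $u_iv_j$, and it requires both $a_i$ and $b_j$ to be present. A subgraph with fewer than $\gamma n^2$ of these edges contains such a path with probability at most $\gamma n^2\lambda^2/r^2\le36\gamma\lambda^2$. Its expected optimum is therefore at least $3W(1-36\gamma\lambda^2)$. Choosing $W$ and $\lambda$ large, and then $\gamma$ small, makes the ratio exceed $\rho$. □

Some randomness in the scenario is needed as well. The online matrix-vector conjecture implies the following for every fixed $\delta>0$: after polynomial preprocessing of an $r\times r$ Boolean matrix $B$, one cannot answer $r$ online Boolean queries $x^{\top}By$ in total time $O(r^{3-\delta})$ [13]. The next statement is the standard reduction from that problem.

**Proposition 2** *Under the online matrix-vector conjecture, no strategy with polynomial a priori time and running time $O(n^{2-\delta})$, for a fixed $\delta>0$, achieves a constant ratio $\rho$ in every scenario, even on 1-bounded instances.*

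*Proof.* Join $s$ to every $u_i$, join $t$ to every $v_j$, and join $u_i$ to $v_j$ when $B_{ij}=1$. Give these edges weight 1, and add an edge $st$ of weight $3\rho+1$. Let $T=\{s,t\}$, and let the query $(x,y)$ specify which $u_i$ and $v_j$ are present. A $\rho$-approximate tree has weight at most $3\rho$ exactly when $x^{\top}By=1$. □

## 8 Conclusions

We have shown that the probabilistic Steiner Tree problem admits fast modification without the triangle inequality and for arbitrary presence probabilities. In time $\tilde O(n^{1+1/k})$, the strategy achieves with high probability a factor $4k-2$ for arbitrary weights, and a factor $2+\varepsilon$ on $W$-bounded instances for fixed $W$. Both results rest on Theorem 1, which finds exact bounded-hop shortest paths in a random induced subgraph in time nearly linear in the number of vertices.

The main remaining question is whether a factor independent of $k$ is possible for arbitrary weights. Bound (3) becomes weak when an optimum tree has a few heavy edges separated by long stretches of light ones. Handling such trees appears to require a version of Theorem 1 without a bound on the number of edges. It is also open whether the exponent of the a priori running time can be made independent of $k$ and $\varepsilon$.
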